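# The Stakes Needed to Screen Experts from Impostors with Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal, Alice, wants to hire an expert who knows a distribution on $n\ge2$ outcomes. Any distribution may be the true one. Babaioff, Blumrosen, Lambert and Reingold observed that a contract written on two independent samples can attract every such expert and deter an uninformed one. We ask how much money this takes when the uninformed party is an impostor holding $m\ge1$ independent samples of his own.

Suppose that fines are at most $\ell$ and rewards at most $u$. Say that a contract has margin $\gamma$ if every informed expert expects to gain at least $\gamma$ and the impostor expects to lose at least $\gamma$. We show that the best margin of a two-sample contract is, up to absolute constants,

$$\min\Big\{\min(\ell,u),\ \ \min(\ell,u)\,\frac nm,\ \ \sqrt{\frac{\ell u\,\ln(1+n/m)}{m}}\Big\}.$$

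For contracts on $k\ge2$ samples with equal limits $\ell=u$, it is of order $u\min\{1,k\sqrt{\ln(1+n/m)/m}\}$. Both formulas hold for a max-min impostor with no prior. For a Bayesian impostor they are upper bounds under every prior, and under a suitable prior they are attained whatever data he has seen.

## 1 Introduction

Alice faces a self-proclaimed expert, Bob, who says that he knows the distribution $p$ of some random outcome. She would like a contract that Bob signs if this is true and declines otherwise. Olszewski and Sandroni [11] proved that no such contract exists when $p$ is arbitrary and one outcome is observed. Babaioff, Blumrosen, Lambert and Reingold [2] traced the impossibility to convexity and pointed out a simple way around it. A non-trivial mixture of products $p\otimes p$ is never such a product. So if Alice observes *two* independent samples, she can screen under every non-trivial prior.

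Taken literally, this is a very strong guarantee. Suppose that Bob is an impostor who has collected a million samples from $p$. His posterior is typically still non-trivial, and Alice can catch him with her two. The explanation is that she may multiply a tiny difference in expected scores by a huge amount of money. But Bob cannot pay an unlimited fine, and Alice cannot promise an unlimited reward. How large do the two amounts have to be?

**Our Approach.** We bound fines by $\ell$ and rewards by $u$, give the impostor $m$ private samples, and ask for the largest *margin* $\gamma$. Every informed expert should expect at least $\gamma$ from the contract, and the impostor at most $-\gamma$. Following [2], we treat a setting with a prior and a setting without one. We build contracts in the first and prove matching impossibility results in the second.

### 1.1 Screening with Two Samples

Let $n$ be the number of outcomes. Theorem 2 says that two samples allow margin $\gamma$ exactly when, up to absolute constants,

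$$\ell u\ \ge\ \gamma^2\,\frac{m}{\ln(1+n/m)}\qquad\text{and}\qquad \min(\ell,u)\ \ge\ \gamma\,\max\Big\{1,\frac mn\Big\}.$$

In the setting with a prior, this refers to the prior most favorable to Alice.

Fines and rewards thus play symmetric roles. Once both exceed the floor in the second condition, only their product matters. If Bob's liability is halved, Alice can compensate by doubling the reward.

The theorem also says when a contract forces the impostor to learn $p$. Let the margin be a small fixed fraction of the smaller limit. If the other limit is $n$ times larger, Alice can deter an impostor with order $n$ samples, which is the order needed to learn $p$ in total variation. If the limits are equal, order $\log n$ samples defeat her. An impostor with so few samples may know almost nothing about $p$. For example, if $p$ is uniform on a random half of the outcomes, he can barely beat chance in guessing that half.

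#### 1.1.1 Examples

Let $q$ be Bob's report and $x_1,x_2$ the samples that Alice observes.

- **The quadratic contract.** The payment $-\frac12\langle e_{x_1}-q,\,e_{x_2}-q\rangle$ lies in $[-1,1]$ and has mean $-\frac12\|p-q\|_2^2$. An impostor who reports his empirical distribution loses at most $1/(2m)$. For $n=m$ the optimal margin is of order $1/\sqrt m$, so this natural contract is far from optimal.

- **A fine for coincidences.** For positive $q$, the payment $1-\mathbf 1\{x_1=x_2\}/q(x_1)$ has mean $-\chi^2(p\,\|\,q)$. Its rewards are bounded and its fines are not. The rate $n/m$ in our formula is the rate of estimation in $\chi^2$ divergence.

### 1.2 Screening with More Samples

Suppose that Alice observes $k\ge2$ samples and that $\ell=u$. Theorem 3 says that margin $\gamma$ is possible exactly when, up to constants,

$$u\ge\gamma\qquad\text{and}\qquad (ku)^2\ge\gamma^2\,\frac{m}{\ln(1+n/m)}.$$

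So samples and money are interchangeable, and doubling $k$ is worth as much as doubling both limits.

For $k>2$ with unequal limits we give an upper bound (Theorem 12) but do not determine the margin. We make no attempt to optimize constants or to compute the contracts efficiently.

### 1.3 Related Work

The model and the two-sample example come from [2], where payments are unrestricted and the uninformed expert has no data. Other ways around the impossibility include comparing several experts (Barreras and Riascos [4]) and, in forecast testing, limiting the impostor's computation (Fortnow and Vohra [5]).

The closest recent model is that of Whitmeyer and Zhang [15], in which expertise is the ability to acquire information. They discuss capped penalties and charlatans who can learn a little, and give sufficient conditions for a particular one-outcome contract to screen. We optimize over all contracts, and we know of no published matching bounds for the margin.

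Our first impossibility proof combines the minimax argument of [11] with *correlation rounding*, also called pinning [3, 10, 13]. Its $k$-variable form, due to Manurangsi and Raghavendra [9], would bound the margin by $O(k\sqrt{\ln n/m})$ when $\ell=u=1$. We replace $\ln n$ by $\ln(1+n/m)$, using a standard estimate for the add-one rule (see [8]). For fixed $n$ this changes the rate from $m^{-1/2}$ to $m^{-1}$.

Jain, Koehler and Risteski [6] used spin glasses to show that correlation rounding is tight for binary variables and fixed $k$. Our use of a random matrix is in the same spirit. We need, in addition, the joint dependence on all the parameters, and a single contract that exploits the remaining correlation without knowing Bob's data.

Two more ideas are borrowed. Correlating a vector with its Hadamard transform comes from Aaronson's Forrelation problem [1]. The paired outcomes in Proposition 9 are those used by Paninski [12] in uniformity testing.

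**Organization.** Section 2 gives the model and the main theorems. Section 3 constructs contracts, and Section 4 shows that they are optimal. Three technical lemmas are proved in Appendix A.

## 2 Model and Preliminaries

Let $\Omega$ be a set of $n\ge2$ outcomes. The true distribution $p$ may be any element of $\Delta(\Omega)$. An *informed expert* knows $p$. An *impostor* privately sees $y\sim p^{\otimes m}$, where $m\ge1$. Both are risk neutral. After Bob makes a report $q\in\Delta(\Omega)$, Alice observes fresh samples $x\sim p^{\otimes k}$.

**Contracts and Payoffs.** A *contract with limits* $(\ell,u)$, where $0<\ell,u<\infty$, is a function $\Pi:\Delta(\Omega)\times\Omega^k\to[-\ell,u]$. We write $\Pi(q,p)$ for the mean of $\Pi(q,x)$ when $x\sim p^{\otimes k}$. The contract is *strictly proper* if $\Pi(p,p)>\Pi(q,p)$ for all $q\ne p$.

A strategy $\xi$ of the impostor assigns a finitely supported random report to each $y$. When he has no prior, his *perceived payment* is

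$$V_m(\Pi)=\sup_\xi\ \inf_p\ \mathbb E_{y\sim p^{\otimes m}}\,\mathbb E_{q\sim\xi(y)}\,\Pi(q,p).$$

When there is a prior $\mathsf P$ on $\Delta(\Omega)$, we call $y$ *possible* if it has positive probability.

**Definition 1.** *Let $\gamma>0$, and suppose that $\Pi(p,p)\ge\gamma$ for every $p\in\Delta(\Omega)$.*

- *The contract screens with margin $\gamma$ at the prior $\mathsf P$ if $\mathbb E[\Pi(q,p)\mid y]\le-\gamma$ for every possible $y\in\Omega^m$ and every report $q$.*
- *It screens with margin $\gamma$ without a prior if $V_m(\Pi)\le-\gamma$.*

Requiring the informed expert to earn $\gamma$ by a truthful report costs nothing, since Alice can relabel the reports.

Fix $n,m,k,\ell,u$. Let $M_{\rm prior}$ be the supremum of the margins over all contracts and priors, and let $M_{\rm free}$ be the supremum without a prior. An empty supremum is zero. Averaging over the prior shows that $M_{\rm prior}\le M_{\rm free}$.

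**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. We put

$$s=\min(\ell,u),\qquad \varphi=\varphi(n,m)=\sqrt{\frac{\ln(1+n/m)}{m}}.$$

Note that $\varphi\le\sqrt n/m$.

**Theorem 2.** *Let $k=2$ and $\Phi=\min\{s,\ sn/m,\ \sqrt{\ell u}\,\varphi\}$. For all $n\ge2$, $m\ge1$ and $\ell,u>0$,*

$$c\,\Phi\le M_{\rm prior}\le M_{\rm free}\le C\,\Phi.$$

**Theorem 3.** *Let $k\ge2$, $\ell=u$ and $\Phi=u\min\{1,k\varphi\}$. Then the same inequalities hold for all $n\ge2$ and $m\ge1$.*

In both theorems the lower bound is attained by a strictly proper contract.

## 3 Screening with a Prior

In this section we prove the lower bounds. It is convenient to start with contracts on which informed experts need only break even.

**Definition 4.** *A contract $\Pi$ and a prior $\mathsf P$ form a $\gamma$-trap for $m$ samples if:*

1. *$\Pi(p,p)\ge0$ for all $p\in\Delta(\Omega)$;*
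2. *$\Pi(q,p)\le0$ for all $q$ and all $p$ in the support of $\mathsf P$;*
3. *$\mathbb E[\Pi(q,p)\mid y]\le-\gamma$ for all $q$ and all possible $y$ of length at most $m$.*

A trap on a subset of $\Omega$ gives one on $\Omega$: merge all the extra outcomes into one old outcome, in both the report and the samples. We may therefore use fewer than $n$ outcomes.

**Lemma 5.** *Suppose that there is a $\gamma$-trap with limits $(\ell,u)$, where $0<\gamma\le s$. Then a strictly proper contract with these limits screens with margin $\gamma/8$ at the same prior.*

*Proof.* Consider the functions $g:\Omega^k\to[-\ell,u]$ with $\mathbb E[g(x)\mid y]\le-\gamma$ for every possible $y$. They form a polytope, which contains every $\Pi(q,\cdot)$. Let $g_q$ be a vertex with the largest mean under $q^{\otimes k}$. This mean is non-negative by Condition 1. Pay

$$\tfrac12\Big(g_q(x)+\tfrac\gamma2-\tfrac\gamma8\|e_{x_1}-q\|_2^2\Big).$$

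The first term is proper and the last, a Brier score, is strictly proper. The squared norm lies in $[0,2]$. Hence the limits are respected, an informed expert gets at least $\gamma/8$, and the impostor gets at most $-\gamma/4$. □

### 3.1 Two samples and equal limits

Bob may report any distribution, including one far from the support of the prior. The next lemma lets us ignore such reports. For $f:\Omega^2\to\mathbb R$ and $v\in\mathbb R^\Omega$, write

$$f[v]=\sum_{\omega,\omega'}f(\omega,\omega')v(\omega)v(\omega').$$

**Lemma 6.** *Let $\mathsf P$ be a prior with support $\mathcal Q$, and let $f:\Omega^2\to[-1,1]$ satisfy $f[p-p']\ge0$ for all $p,p'\in\mathcal Q$. Suppose that $\mathbb E\big[f[p-p']\mid y\big]\ge\kappa$ for every fixed $p'\in\mathcal Q$ and every possible $y$ of length at most $m$. Then there is a two-sample $(\kappa/24)$-trap for $m$ samples with limits $(1,1)$.*

*Proof.* Fix a report $q$. For a probability measure $\lambda$ on $\mathcal Q$, put

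$$\nu_\lambda=\mathbb E_\lambda\, p\otimes p,\qquad \bar p=\mathbb E_\lambda\, p,\qquad D(\lambda)=\|\nu_\lambda-q\otimes q\|_1 .$$

Taking marginals gives $\|\bar p-q\|_1\le D(\lambda)$, so $\|\nu_\lambda-\bar p\otimes\bar p\|_1\le3D(\lambda)$. Therefore

$$\mathbb E_{p,p'\sim\lambda}f[p-p']=2\langle f,\nu_\lambda-\bar p\otimes\bar p\rangle\le 6D(\lambda).$$

The vectors $\nu_\lambda$ form a compact convex set, so some $\lambda_q$ minimizes $D$. Since $D$ is convex and $f[p-p']\ge0$ on $\mathcal Q$, every $\lambda$ satisfies

$$D(\lambda)\ \ge\ D\Big(\frac{\lambda+\lambda_q}{2}\Big)\ \ge\ \frac1{12}\,\mathbb E_{p\sim\lambda,\,p'\sim\lambda_q}f[p-p'].$$

The right side is affine in $\nu_\lambda$. The left side is the maximum of $\langle q\otimes q-\nu_\lambda,h\rangle$ over $h:\Omega^2\to[-1,1]$. By the minimax theorem, a single function $h_q$ gives the inequality for all $\lambda$.

Set $\Pi(q,x)=\frac12\big(h_q(x)-\langle q\otimes q,h_q\rangle\big)$. Then $\Pi(q,q)=0$, and for every $p\in\mathcal Q$,

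$$\Pi(q,p)\le-\tfrac1{24}\,\mathbb E_{p'\sim\lambda_q}f[p-p'].$$

All three conditions follow. □

**Proposition 7.** *For all $n\ge2$ and $m\ge1$ there is a two-sample $c\min\{1,\varphi\}$-trap for $m$ samples with limits $(1,1)$.*

*Proof.* Let $C_1$ be a large integer constant, fixed in Case 2, and let $C_2=C_1^2e^{5000}$.

*Case 1: $n<C_2m$.* Let $d$ be the largest power of two not exceeding $n/2$, and let $H$ be the $d\times d$ Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$, and satisfies $H^2=dI$. Its trace is non-negative, so its eigenspace $E$ for the eigenvalue $\sqrt d$ has dimension at least $d/2$.

Use the outcomes $[d]\times\{\pm1\}$. For $\theta\in E\cap[-1,1]^d$ let

$$p_\theta(i,\sigma)=\frac{1+\sigma\theta_i}{2d}. \tag{1}$$

Let $f((i,\sigma),(j,\tau))=\sigma\tau H_{ij}$. Then

$$f[p_\theta-p_{\theta'}]=d^{-2}(\theta-\theta')^{\!\top}H(\theta-\theta')=d^{-3/2}\|\theta-\theta'\|_2^2 .$$

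Put $a=\lceil m/d\rceil$, and give $\theta$ the prior density proportional to $\prod_i(1-\theta_i^2)^a$ on $E\cap[-1,1]^d$. By Lemma 15, $\mathbb E[\|\theta-\theta'\|_2^2\mid y]\ge cd/a$ for every $\theta'$ and every $y$ of length at most $m$. In this case $a\le(1+C_2)m/d$. So Lemma 6 applies with

$$\kappa=\frac{c}{a\sqrt d}\ \ge\ \frac{c\sqrt n}{m}\ \ge\ c\,\varphi.$$

*Case 2: $n\ge C_2m$.* Put $B=C_1m$ and $g=\min\{B,\lfloor\ln(n/B)/5000\rfloor\}$. Then $g\ge1$. Since $n/B\ge\sqrt{n/m}$, we also have $\sqrt{g/B}\ge c\min\{1,\varphi\}$.

For $C_1$ large, Lemma 16 provides a set $\Omega'$ of at most $Be^{5000g}\le n$ outcomes, a function $f$, and a family of at least $e^{Bg/300}$ subsets of $\Omega'$ of size $2B$. The uniform distributions $p,p'$ on any two distinct members satisfy $f[p-p']\ge\sqrt{g/B}/12$.

We prune this family. As long as some set of at most $m$ outcomes is contained in exactly one surviving member, delete that member. Each set causes at most one deletion, and the number of such sets is at most

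$$(e|\Omega'|/m)^m\le\exp\big(m(1+\ln C_1+5000g)\big)<e^{Bg/300}$$

for $C_1$ large. Hence some members survive.

Let the prior choose a survivor uniformly, and let $p$ be uniform on it. After any possible $y$, the posterior is uniform on the survivors containing all the outcomes in $y$. There are at least two of these. Lemma 6 therefore applies with $\kappa=\sqrt{g/B}/24$. □

### 3.2 Unequal limits and more samples

Alice can dilute the impostor's data by running $b$ independent traps side by side. Her own two samples then fall in the same trap only with probability $1/b$. She can make up for this with a larger reward, a larger fine, or more samples.

**Lemma 8.** *Let $(\Pi,\mathsf P)$ be a two-sample $\gamma$-trap on $\Omega'$ for $\lfloor 2m/b\rfloor$ samples, with limits $(1,1)$. Then on $[b]\times\Omega'$ there are $(\gamma/10)$-traps for $m$ samples of each of the following kinds:*

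*(a) two samples and limits $(1,2b)$;*

*(b) two samples and limits $(3b,2)$;*

*(c) $k$ samples and limits $(1,1)$, for any $k\ge2$ with $k^2\ge b$.*

*Proof.* The prior draws $p_1,\dots,p_b$ independently from $\mathsf P$ and sets $p(j,\omega)=p_j(\omega)/b$. We call $\{j\}\times\Omega'$ block $j$. A report $q$ specifies block masses $w_j$ and conditional distributions $q_j$, with $q_j$ arbitrary if $w_j=0$. On the support of the prior define

$$\Lambda(q,p)=\frac1b\sum_j\Pi(q_j,p_j).$$

Every term is non-positive. The posterior of $p_j$ depends only on the samples in block $j$, and at least half of the blocks contain at most $2m/b$ of the impostor's samples. Hence $\mathbb E[\Lambda\mid y]\le-\gamma/2$.

It now suffices to find contracts that satisfy Condition 1 and have mean at most $\Lambda/5$ on the support of the prior. Write $(j_t,\omega_t)$ for Alice's samples.

(a) Pay
$$-1+b\,\mathbf 1\{j_1=j_2\}\big(1+\Pi(q_{j_1},\omega_1,\omega_2)\big).$$
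A truthful report earns at least $-1+b\sum_jw_j^2\ge0$. On the support of the prior the mean is $\Lambda$.

(b) Put $v_j=\min\{b,1/w_j\}$ and pay

$$v_{j_1}w_{j_1}+v_{j_2}w_{j_2}-\sum_jv_jw_j^2-\mathbf 1\{j_1=j_2\}\,v_{j_1}\big(1-\Pi(q_{j_1},\omega_1,\omega_2)\big).$$

This lies in $[-3b,2]$. If the true block masses are $w_j^*$, its mean is

$$\sum_jv_j\Big((w_j^*)^2\,\Pi(q_j,p_j)-(w_j-w_j^*)^2\Big),$$

which is non-negative for a truthful report.

On the support of the prior, $w_j^*=1/b$. If $w_j\le2/b$, then $v_j\ge b/2$ and the $j$th term is at most $\Pi(q_j,p_j)/(2b)$. If $w_j>2/b$, the term is at most $-w_j/4\le-1/(2b)$, which gives the same bound. So the mean is at most $\Lambda/2$.

(c) Take the lexicographically first pair $t<t'$ with $j_t=j_{t'}$, and pay $\Pi(q_{j_t},\omega_t,\omega_{t'})$. Pay zero if there is no such pair. Conditioning on the block labels gives Condition 1.

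Under the prior, a pair exists with probability at least $1-e^{-k(k-1)/(2b)}\ge1-e^{-1/4}>1/5$, and its block is uniform. So the mean is at most $\Lambda/5$. □

We now choose the number of blocks. Given $R\ge1$, let $b=\min\{\lfloor R\rfloor,\lfloor n/2\rfloor,m\}$. Apply Proposition 7 with $n'=\lfloor n/b\rfloor$ and $m'=\lfloor2m/b\rfloor$. Since $n'/m'\ge n/(4m)$, we have $\varphi(n',m')\ge\sqrt{b/8}\,\varphi$. There are three possibilities.

- If $b=\lfloor R\rfloor$, then $\sqrt b\,\varphi\ge\sqrt{R/2}\,\varphi$.
- If $b=m$, then $n\ge2m$ and $\sqrt b\,\varphi\ge1$.
- If $b=\lfloor n/2\rfloor$, then $n\le3m$. So $\ln(1+n/m)\ge n/(3m)$ and $\sqrt b\,\varphi\ge n/(3m)$.

Thus Lemma 8 yields $\gamma_R$-traps with

$$\gamma_R=c\min\{1,\ n/m,\ \sqrt R\,\varphi\}. \tag{2}$$

*Proof of the lower bound in Theorem 2.* Take $R=\max(\ell,u)/s$. Use part (a) if $\ell\le u$ and part (b) otherwise, and multiply all payments by $s/3$. The result respects the limits $(\ell,u)$. Since $s\sqrt R=\sqrt{\ell u}$, it is a $c\Phi$-trap. Apply Lemma 5. □

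For Theorem 3, part (c) with $R=k^2$ suffices except in the range covered by the next proposition.

**Proposition 9.** *Suppose that $k^2\ge n$ and $m\ge n$. Then there is a $k$-sample $c\min\{1,k\sqrt n/m\}$-trap for $m$ samples with limits $(1,1)$.*

*Proof.* For $z\in[-1,1]^t$ define

$$F(z)=\mathbb E\tanh\big((\epsilon_1+\dots+\epsilon_t)/\sqrt t\big),$$

where the $\epsilon_i$ are independent signs with means $z_i$. The function $F$ is odd, multilinear and bounded by $1$. Multilinearity gives $\mathbb EF(Z)=F(\mathbb EZ)$ whenever $Z$ has independent coordinates. By Lemma 17,

$$F(z)\ge c\min\Big\{1,\ \sum_iz_i/\sqrt t\Big\}\qquad\text{for } z\in[0,1]^t. \tag{3}$$

*The prior.* Put $d=\lfloor n/2\rfloor$ and $a=\lceil2m/d\rceil\le3m/d$. Use the distributions (1), with independent coordinates $\theta_i$ of density proportional to $(1-\theta_i^2)^a$. We call $\{i\}\times\{\pm1\}$ block $i$.

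*The contract.* Let $z_i$ be the conditional mean of the sign in block $i$ under the report $q$, or zero if the block has no mass. Put $r=\max\{1,\lfloor k/(4d)\rfloor\}$. Call a block *active* if it receives at least $2r$ of Alice's samples. For an active block $i$ whose first signs are $\sigma_1,\dots,\sigma_{2r}$, let

$$Y_i=F\Big(\frac{\sigma_1-z_i}2,\dots,\frac{\sigma_r-z_i}2\Big)\,F\Big(\frac{\sigma_{r+1}-z_i}2,\dots,\frac{\sigma_{2r}-z_i}2\Big).$$

Pay $-F\big((Y_i)_{i\text{ active}}\big)$, or zero if no block is active.

Fix any true distribution, with conditional means $\theta_i$, and condition on the block labels of Alice's samples. The $Y_i$ are independent, and by (3),

$$\mathbb EY_i=F\Big(\frac{\theta_i-z_i}2,\dots,\frac{\theta_i-z_i}2\Big)^2\ge c\min\{1,r(\theta_i-z_i)^2\}.$$

These means are non-negative, and they vanish for a truthful report. Conditions 1 and 2 follow.

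*The impostor's loss.* Fix $y$ and $q$. Call block $i$ *far* if $|\theta_i-z_i|\ge1/(68\sqrt a)$. At least half of the blocks contain at most $a$ of the impostor's samples. In such a block the posterior density of $\theta_i$ is at most $17\sqrt a$, by Lemma 15 in dimension one. So the block is far with probability at least $1/2$, and the expected fraction of far blocks is at least $1/4$.

Suppose that $t\ge1$ blocks are active and $t'$ of them are far. By (3), the conditional expected loss is at least

$$c\min\Big\{1,\ \frac{t'}{\sqrt t}\min\{1,r/a\}\Big\}\ \ge\ c\,\frac{t'}t\min\Big\{1,\frac{r\sqrt t}{a}\Big\}.$$

Given $t$, the active set is uniform and independent of $\theta$ and $y$. Hence $t'/t$ has conditional mean at least $1/4$.

It remains to bound $t$. If $k\ge4d$, a block is active with probability at least $1/2$, since its binomial count has mean at least $4r$. If $k<4d$, then $r=1$ and a block is active with probability at least $ck^2/d^2$. As $k^2\ge d$, both cases give

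$$\mathbb Et\ge c\qquad\text{and}\qquad r\sqrt{\mathbb Et}\ge ck/\sqrt d.$$

Multinomial counts are negatively associated [7]. In particular, the events that two blocks are active have non-positive covariance, so $\operatorname{Var}t\le\mathbb Et$. By the Paley–Zygmund inequality, $t\ge\mathbb Et/2$ with probability at least $c$. The expected loss is therefore at least

$$c\min\{1,k/(a\sqrt d)\}\ge c\min\{1,k\sqrt n/m\}.\qquad\square$$

*Proof of the lower bound in Theorem 3.* By scaling, assume $u=1$. If $k^2\ge n$ and $m\ge n$, use Proposition 9 and $\varphi\le\sqrt n/m$. Otherwise $n/m\ge\min\{1,k\varphi\}$, and we use Lemma 8(c) with $R=k^2$ in (2). Finish with Lemma 5. □

## 4 Limits of Screening without Priors

We now show that these contracts are optimal up to constants. As in [11], the first step is to let nature announce a prior.

**Observation 10.** *Suppose that for every finitely supported prior the impostor has a strategy with expected payment at least $v$. Then $V_m(\Pi)\ge v$.*

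*Proof.* A strategy defines the vector $w(y,x)=\mathbb E_{q\sim\xi(y)}\Pi(q,x)$, and its payment under $p$ is $\langle w,p^{\otimes(m+k)}\rangle$. These vectors form a bounded convex set. The convex hull of the vectors $p^{\otimes(m+k)}$ is compact, and each of its points comes from a finitely supported prior. Apply the minimax theorem to this hull and the closure of the first set. □

The following estimate is standard, and we include its proof.

**Lemma 11.** *Let $N_\omega$ be the number of occurrences of $\omega$ in $t\ge0$ samples from $p$, and let $\hat p_t(\omega)=(N_\omega+1)/(t+n)$. Then*

$$\mathbb E\sum_\omega\frac{p(\omega)^2}{\hat p_t(\omega)}\le\frac{t+n}{t+1}\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_t)\le\ln\frac{t+n}{t+1}.$$

*Proof.* The binomial formula gives $(t+1)\,p(\omega)\,\mathbb E[1/(N_\omega+1)]=1-(1-p(\omega))^{t+1}\le1$. This proves the first bound. The second follows by Jensen's inequality. □

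We also use the standard inequality $\|\sqrt\nu-\sqrt\mu\|_2^2\le\mathrm{KL}(\nu\,\|\,\mu)$.

**Theorem 12.** *Let $\Pi$ be a contract on $k\ge1$ samples with limits $(\ell,u)$, such that $\Pi(p,p)\ge0$ for all $p$. Put $\psi=\sqrt{k(k-1)}\,\varphi$. Then*

$$V_m(\Pi)\ge-4\sqrt{\ell u}\,\psi-4\ell\psi^2 .$$

*Consequently $M_{\rm free}\le\min\{s,\,6\sqrt{\ell u}\,\psi\}$.*

*Proof.* Fix a finitely supported prior, draw $p$ from it, and draw $X_1,X_2,\dots$ independently from $p$. Let $h_t=H(X_{t+1}\mid X_1,\dots,X_t)$, where $H$ now denotes entropy. By exchangeability $h_t$ is non-increasing. It is at least $h_*=\mathbb EH(p)$.

Put $t_0=\lfloor m/2\rfloor$. Conditional entropy is at most the log loss of any predictor, so Lemma 11 gives

$$h_{t_0}-h_*\le\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_{t_0})\le\ln(1+2n/m)\le2\ln(1+n/m).$$

Given the first $t$ samples, let $\nu_t$ be the law of the next $k$, and let $\bar p_t$ be the posterior mean. By the chain rule,

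$$D_t:=\mathbb E\,\mathrm{KL}(\nu_t\,\|\,\bar p_t^{\otimes k})=\sum_{j=1}^{k-1}(h_t-h_{t+j}).$$

For each $j$, the sum of $h_t-h_{t+j}$ over $t_0\le t\le m$ is at most $j(h_{t_0}-h_*)$. There are more than $m/2$ such $t$, so one of them has $D_t\le2\psi^2$.

The impostor uses his first $t$ samples and reports $q=\bar p_t$. Write $\nu=\nu_t$, $\mu=q^{\otimes k}$ and $\delta=\|\sqrt\nu-\sqrt\mu\|_2$. Then $\mathbb E\delta^2\le2\psi^2$. For every $W:\Omega^k\to[0,\ell+u]$, the triangle inequality gives

$$\big|\sqrt{\mathbb E_\nu W}-\sqrt{\mathbb E_\mu W}\big|\le\sqrt{\ell+u}\;\delta .$$

- If $\ell\le u$, take $W=\ell+\Pi(q,\cdot)$. Then $\mathbb E_\mu W\ge\ell$, so $\mathbb E_\nu W\ge\ell-2\sqrt{2\ell u}\,\delta$.
- If $u<\ell$, take $W=u-\Pi(q,\cdot)$. Then $\mathbb E_\mu W\le u$, so $\mathbb E_\nu W\le u+2\sqrt{2\ell u}\,\delta+2\ell\delta^2$.

In both cases $\mathbb E_\nu\Pi(q,\cdot)\ge-2\sqrt{2\ell u}\,\delta-2\ell\delta^2$. Taking expectations and applying Observation 10 proves the first claim.

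A margin $\gamma$ can exceed neither $u$ nor $\ell$. Hence it also satisfies

$$\gamma\le4\sqrt{\ell u}\,\psi+\min\{u,4\ell\psi^2\}\le6\sqrt{\ell u}\,\psi.\qquad\square$$

For $k=1$ the bound is zero, in agreement with [11]. For $\ell=u$ it completes the proof of Theorem 3. To complete Theorem 2, we show that raising only one of the limits eventually stops helping.

**Theorem 13.** *Let $\Pi$ be a two-sample contract with limits $(\ell,u)$, such that $\Pi(p,p)\ge0$ for all $p$. Then*

$$V_m(\Pi)\ge-\min\{u,4\ell\}\,\frac{n-1}{m+1}.$$

*Proof.* Fix a finitely supported prior, and let $\nu=\mathbb E[p\otimes p\mid y]$. By Observation 10, it suffices to give one strategy for each of the two bounds.

*The bound in terms of $u$.* Put $w(\omega)=\sqrt{\mathbb E[p(\omega)^2\mid y]}$ and $Z=\sum_\omega w(\omega)$. Report $q=w/Z$. By Cauchy–Schwarz, $\nu\le Z^2\,q\otimes q$ pointwise. Integrating the non-negative function $u-\Pi(q,\cdot)$ gives

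$$\mathbb E_\nu\Pi(q,\cdot)\ge-u(Z^2-1).$$

Cauchy–Schwarz also gives $Z^2\le\sum_\omega w(\omega)^2/\hat p_m(\omega)$. So $\mathbb EZ^2-1\le(n-1)/(m+1)$ by Lemma 11.

*The bound in terms of $\ell$.* Let $a_\omega$ and $b_\omega$ be the posterior mean and standard deviation of $\sqrt{p(\omega)}$. This time put $w(\omega)=\max\{0,a_\omega^2-b_\omega^2\}$ and $Z=\sum_\omega w(\omega)$. If $w(\omega)$ and $w(\omega')$ are positive, then

$$\nu(\omega,\omega')\ge\Big(\mathbb E\big[\sqrt{p(\omega)p(\omega')}\mid y\big]\Big)^2\ge(a_\omega a_{\omega'}-b_\omega b_{\omega'})^2\ge w(\omega)w(\omega').$$

The last step holds because its two sides differ by $(a_\omega b_{\omega'}-a_{\omega'}b_\omega)^2$.

Report $q=w/Z$, or anything if $Z=0$. Then $\nu\ge Z^2\,q\otimes q$ pointwise. Since $\sum_\omega(a_\omega^2+b_\omega^2)=1$, we have $Z\ge1-2\sum_\omega b_\omega^2$. Integrating the non-negative function $\ell+\Pi(q,\cdot)$ gives

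$$\mathbb E_\nu\Pi(q,\cdot)\ge\ell(Z^2-1)\ge2\ell(Z-1)\ge-4\ell\sum_\omega b_\omega^2 .$$

Finally, the posterior mean minimizes squared error, so

$$\mathbb E\sum_\omega b_\omega^2\le\mathbb E\big\|\sqrt p-\sqrt{\hat p_m}\big\|_2^2\le\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_m)\le\frac{n-1}{m+1}.\qquad\square$$

Theorems 12 and 13 together give the upper bound in Theorem 2.

**When the expert also has only data.** Our contracts were designed for an expert who knows $p$ exactly. Because the bounds match, a constant factor more data than the impostor has is enough to make them attractive, provided that $\Phi<s$.

**Corollary 14.** *For every $\epsilon>0$ there is an integer $K$ with the following property. In the setting of Theorem 2 or 3, suppose that $\Phi<s$ and that $\Pi$ screens with margin $\gamma\ge\epsilon\Phi$. Then $V_{Km}(\Pi)\ge\gamma/2$.*

*Proof.* The contract $\Pi-\gamma$ has limits $(2\ell,u)$ and pays truthful reports at least zero on average. Replacing $m$ by $Km$ divides both $n/m$ and $\psi$ by at least $\sqrt K$.

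If $k=2$ and $\Phi=sn/m$, apply Theorem 13. Otherwise the original $\psi$ satisfies $\sqrt{\ell u}\,\psi\le\sqrt2\,\Phi$ and $\ell\psi^2\le2\Phi^2/u\le2\Phi$, and we apply Theorem 12. In both cases $V_{Km}(\Pi)\ge\gamma-C\Phi/\sqrt K$. □

## A Additional Lemmas and Proofs

The first lemma uses Vaaler's theorem [14]: every $r$-dimensional linear subspace of $\mathbb R^d$ meets $[-\frac12,\frac12]^d$ in a set of $r$-dimensional volume at least $1$.

**Lemma 15.** *Let $E\subseteq\mathbb R^d$ be a subspace of dimension $r\ge d/2$, and let $a\ge1$. Let $\theta$ have density proportional to $\prod_i(1-\theta_i^2)^a$ on $E\cap[-1,1]^d$. After any sequence $y$ of at most $da$ samples from the distribution $p_\theta$ in (1), the posterior density is at most $(6e\sqrt a)^r$. Moreover, $\mathbb E[\|\theta-\theta'\|_2^2\mid y]\ge cd/a$ for every fixed $\theta'$.*

*Proof.* The posterior density is proportional to $\prod_{i,\sigma}(1+\sigma\theta_i)^{N_{i\sigma}}$, where $N_{i\sigma}\ge a$ and $\sum N_{i\sigma}\le3da$. It is maximized at a point $\theta^*$ at which every $t_{i\sigma}=1+\sigma\theta_i^*$ is positive. The first-order condition is

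$$\sum_{i,\sigma}N_{i\sigma}\,\frac{\sigma v_i}{t_{i\sigma}}=0\qquad\text{for all }v\in E. \tag{4}$$

Taking $v=\theta^*$ gives $\sum N_{i\sigma}/t_{i\sigma}=\sum N_{i\sigma}\le3da$. Define $\rho_i>0$ by $1/\rho_i=\sum_\sigma\sqrt{N_{i\sigma}}/t_{i\sigma}$. Then $\sum_i1/\rho_i\le3d\sqrt a$.

Let $S=\{v\in E:|v_i|\le\rho_i/2\text{ for all }i\}$. For $v\in S$ we have

$$|v_i|/t_{i\sigma}\le1/(2\sqrt{N_{i\sigma}})\le1/2,$$

so $\theta^*+v$ lies in the cube. Use (4) and the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$. They show that the density at $\theta^*+v$ is at least $e^{-d/2}\ge e^{-r}$ times its maximum.

The set $S$ is the image under $\operatorname{diag}(\rho)$ of an $r$-dimensional central section of $[-\frac12,\frac12]^d$. This map multiplies $r$-dimensional volumes by at least the product of the $r$ smallest $\rho_i$. By Vaaler's theorem and the AM–GM inequality,

$$\operatorname{vol}(S)\ge\Big(\frac{r}{\sum_i1/\rho_i}\Big)^r\ge(6\sqrt a)^{-r}.$$

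The density integrates to one, so the first claim follows.

It follows that the posterior has differential entropy at least $-r\ln(6e\sqrt a)$. A density on $\mathbb R^r$ whose covariance has trace $T$ has entropy at most $\frac r2\ln(2\pi eT/r)$. Hence $T\ge cr/a$, which gives the second claim. □

**Lemma 16.** *There is a constant $B_0$ such that the following holds for all integers $B\ge B_0$ and $1\le g\le B$. There are a set $\Omega'$ of size at most $Be^{5000g}$, a function $f:\Omega'\times\Omega'\to[-1,1]$, and at least $e^{Bg/300}$ subsets of $\Omega'$ of size $2B$, such that the uniform distributions $p,p'$ on any two distinct subsets satisfy $f[p-p']\ge\sqrt{g/B}/12$.*

*Proof.* Let $A$ be a matrix of independent fair signs, with $B\cdot3^{4096g}$ rows and $B\cdot27^g$ columns. Let $\Omega'$ be the disjoint union of its rows and columns. Put $f(i,j)=A_{ij}$ when $i$ is a row and $j$ is a column, and $f=0$ otherwise. For a set $\alpha$ of rows and a set $\beta$ of columns, write $A(\alpha,\beta)$ for the sum of the corresponding entries. Put $W=B\sqrt{Bg/8}$.

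Let $\alpha$ be a set of $B$ rows. Call a column *high* for $\alpha$ if its sum over $\alpha$ is at least $W/B$. Split $\alpha$ into $g$ groups, each of size at least $B/(2g)$. A sum of $t$ fair signs has second moment $t$ and fourth moment at most $3t^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt t/2$ with probability at least $3/32>1/27$. If this happens in every group, the column is high.

So the number of high columns is binomial with mean at least $B$, and with probability at least $1/2$ there are at least $B$ of them. In that event let $\beta(\alpha)$ consist of the first $B$. Then $A(\alpha,\beta(\alpha))\ge W$.

Now let $\alpha'$ be an independent, uniformly random set of $B$ rows. If $\beta(\alpha)$ exists and $A(\alpha',\beta(\alpha))>W/2$, then one of three events occurs.

- The intersection $\alpha\cap\alpha'$ has more than $B/2048$ rows. A union bound over subsets of $\alpha$ gives probability at most $2^B3^{-2Bg}\le e^{-Bg}$.

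- The intersection has at most $B/2048$ rows, and $A(\alpha\cap\alpha',\beta)>W/4$ for some set $\beta$ of $B$ columns. There are at most $(e\cdot27^g)^B\le e^{5Bg}$ such sets. By Hoeffding's inequality the probability is at most $e^{5Bg}e^{-8Bg}$.

- We have $A(\alpha'\setminus\alpha,\beta(\alpha))>W/4$. The rows outside $\alpha$ are independent of $\beta(\alpha)$, so Hoeffding's inequality gives probability at most $e^{-Bg/256}$.

The total probability is at most $3e^{-Bg/256}$.

Draw $L=\lfloor e^{Bg/256}/12\rfloor$ independent uniform sets $\alpha_1,\dots,\alpha_L$ of $B$ rows. Call $i$ *good* if $\beta_i=\beta(\alpha_i)$ exists and $A(\alpha_{j},\beta_i)\le W/2$ for every $j\ne i$. Each index is good with probability at least $1/4$. Fix a realization with at least $L/4$ good indices. For $B_0$ large, $L/4\ge e^{Bg/300}$.

Take the sets $\alpha_i\cup\beta_i$ for good $i$, and let $p_i$ be the uniform distribution on $\alpha_i\cup\beta_i$. For distinct good indices $i,j$,

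$$f[p_i-p_j]=\frac{A(\alpha_i,\beta_i)+A(\alpha_j,\beta_j)-A(\alpha_i,\beta_j)-A(\alpha_j,\beta_i)}{4B^2}\ge\frac{W}{4B^2}\ge\frac1{12}\sqrt{\frac gB}.$$

In particular, these sets are distinct. □

**Lemma 17.** *The function $F$ in the proof of Proposition 9 satisfies (3).*

*Proof.* With $S=\sum_{j\ne i}\epsilon_j$, we have

$$\frac{\partial F}{\partial z_i}=\frac12\,\mathbb E\Big[\tanh\frac{S+1}{\sqrt t}-\tanh\frac{S-1}{\sqrt t}\Big]\ge0 .$$

By this monotonicity, we may scale $z$ down and assume that $\sum_iz_i\le\sqrt t$. At every point of the segment from $0$ to $z$, the variable $S$ has mean in $[0,\sqrt t]$ and variance at most $t$. By Chebyshev's inequality, $|S|\le3\sqrt t$ with probability at least $3/4$. Each partial derivative is therefore at least $3/(4\sqrt t\cosh^24)$ on the segment. Since $F(0)=0$, integrating along the segment proves (3). □
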